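# A Short Convergence Proof for a Proximal Stochastic Gradient Method with Variance Reduction for Convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Fang, Yang and Chen for their proximal stochastic gradient algorithm (PSGA). Almost surely, the gradient estimation error vanishes and every limit point is optimal, and the best expected subgradient residual among $K$ iterates is $O(1/\sqrt K)$. One subgradient inequality gives both the decrease of the objective and the optimality of limit points. One telescoping sum gives both the rate and the almost sure statements, without a martingale convergence theorem. The proof allows a wider range of step sizes than the original. The original proofs use some hypotheses that their statements omit; we list these and show by examples that they cannot be dropped.

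## 1 Introduction

We consider the convex composite problem

$$\min_{x\in\mathbb R^n}F(x)=f(x)+r(x),\qquad f(x)=\mathbb E_{\xi\sim P}[\Lambda(x;\xi)],\tag{1.1}$$

in which the losses $\Lambda(\cdot;\xi)$ are smooth and convex and the convex regularizer $r$ may be non-smooth.

Sampled gradients make an iteration cheap, but their noise does not vanish near a solution. Nguyen et al. [15] reduced this noise with the recursive SARAH estimator. Loopless SARAH [7] and PAGE [9] reset that estimator at random times, while STORM [3] damps it by a momentum weight. Dai et al. [4] combined the STORM estimator with an averaged proximal step. Phan et al. [16] studied variance-reduced methods in which $r$ is replaced by a majorizing surrogate.

Fang, Yang and Chen [5] joined these devices to a Barzilai–Borwein (BB) step size [1] and called the result PSGA. They conclude that the estimation error tends to zero [5, Theorems 3.14 and 3.15], that limit points are almost surely optimal [5, Theorem 3.16], and that the subgradient residual is $O(1/\sqrt K)$ [5, Theorem 3.19]. The step sizes enter their proofs only through the bounds

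$$C_0\le\eta_k\le\frac{k+1}{k}\,C_0,\qquad C_0=\frac1{4(\sqrt m+1)L},\tag{1.2}$$

where $L$ is the smoothness constant and $1/m$ is the reset probability. They derive the lower bound and assume the upper one.

We know of no other proof of these results. The closest short analyses are those of PAGE by Li [8] and, more recently, Lodhi [11]. They treat $r=0$ with a constant step and no momentum, and do not discuss limit points. Li and Li [10] analyzed proximal methods with periodic resets, and Condat and Richtárik [2] refined the analysis of PAGE for smooth weakly convex sums. Jin et al. [6] analyzed a SAGA-type method whose BB step is clipped to a safe interval.

This paper makes three contributions.

- We derive all the conclusions above from two short lemmas. The main simplification is to use the subgradient inequality of the convex majorant of $F$ at the proximal point, once for descent and once for optimality.
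- The proof covers every adapted step sequence that is bounded away from zero and is at most $1/((2\sqrt m+1)L)$. This includes (1.2). The bounded-subgradient hypothesis [5, Assumption 3.8] is not needed.
- We determine how the statements of [5] must be read; see Remarks 3.5 and 3.11. In particular, the unmodified BB rule violates the upper bound in (1.2), and without that bound the method can diverge.

The ingredients are not new. The variance recursion combines those of PAGE and STORM, and our Lyapunov function has the form used in [8, 9]. The subgradient at the proximal point is a standard tool [14]. Passing to the limit in a majorant is familiar from majorization–minimization; see [12, 16, 17]. Our contribution is their arrangement into a shorter proof, together with the examples.

Section 2 recalls the algorithm, Section 3 contains the proof, Section 4 gives the examples, and Section 5 concludes.

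## 2 Algorithms

Algorithm 1 is the method of [5], with the gradient estimate written as $g_k$. The function $D$ is a surrogate of $r$ (Definition 3.1). The choice $D(z,x)=r(z)$ gives the usual proximal step.

---

**Algorithm 1** (PSGA [5])

**Step 1.** Fix $x_0=x_1$, positive integers $l,m$, and $\eta_0\ge1/L$. Put $\theta_k=1/(k+1)$, $\alpha_k=k/(k+1)$ and $\rho=(\sqrt m+1)^{1/2}$. Start with $k=1$.

**Step 2.** With fresh independent samples $\xi_{k1},\dots,\xi_{kl}\sim P$, form

$$\mu_k=\frac1l\sum_{i=1}^l\nabla\Lambda(x_k;\xi_{ki}),\qquad \nu_k=\frac1l\sum_{i=1}^l\nabla\Lambda(x_{k-1};\xi_{ki}).$$

**Step 3.** Put $g_1=\mu_1$. For $k>1$, toss an independent coin and put

$$g_k=\begin{cases}\nabla f(x_k)&\text{with probability }1/m\text{ (a reset)},\\ \mu_k+(1-\theta_k)(g_{k-1}-\nu_k)&\text{otherwise.}\end{cases}$$

**Step 4.** Put $\tau_k=\langle\mu_k-\nu_k,x_k-x_{k-1}\rangle/\|\mu_k-\nu_k\|^2$.

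**Step 5.** Put

$$\eta_k=\begin{cases}(1+1/\tau_k)\eta_{k-1}&\text{if }\tau_k\ge\eta_{k-1},\\ \tau_k&\text{if }\eta_{k-1}/2<\tau_k<\eta_{k-1},\\ \eta_{k-1}/(2\rho)&\text{if }\tau_k\le\eta_{k-1}/2.\end{cases}$$

**Step 6.** Put

$$y_k=\operatorname{prox}_{\eta_kD(\cdot,x_k)}(x_k-\eta_kg_k),\qquad x_{k+1}=x_k+\alpha_k(y_k-x_k).$$

**Step 7.** Increase $k$ by one and go to Step 2.

---

When $\mu_k=\nu_k$, as happens at $k=1$, the quotient $\tau_k$ is undefined and we keep $\eta_k=\eta_{k-1}$.

Let $\mathcal F_k$ be the $\sigma$-field generated by iterations $1,\dots,k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Thus $g_k$, $y_k$ and $x_{k+1}$ are $\mathcal F_k$-measurable. In the analysis, Steps 4 and 5 may be replaced by any $\mathcal F_k$-measurable choice of $\eta_k$. We require only that, for some constant $\underline\eta$,

$$0<\underline\eta\le\eta_k\le\frac1{(2\sqrt m+1)L}\qquad(k\ge1).\tag{2.1}$$

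Since $(k+1)/k\le2$, the bounds (1.2) imply (2.1) with $\underline\eta=C_0$. Table 1 compares the two proofs.

**Table 1.** Tools used in the two proofs.

| Task | Proof in [5] | Present proof |
|---|---|---|
| Decrease of $F$ | Descent lemma and expansion of the proximal objective | Put $z=x_k$ in (3.2) |
| Summability | Three-term Lyapunov function for the increments, then a second summation for the errors | One two-term function for both |
| Almost sure limits | Robbins–Siegmund theorem, Markov's inequality, Borel–Cantelli lemma | A variable with finite mean is finite |
| Limit points | Convergence of $D(y_k,x_k)$, an auxiliary problem, a subdifferential sum rule | Pass to the limit in (3.2) and use convexity |
| Lower step bound | Induction with a case analysis on the first decrease | A one-step inequality |

## 3 Convergence Analysis

We first fix the hypotheses.

**Definition 3.1** ([16]). A *surrogate* of $r$ is a function $D:\mathbb R^n\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ with $D(x,x)=r(x)$ and $D(z,x)\ge r(z)$ for all $x,z$.

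**Assumption 3.2.** The function $f$ is convex, and $r$ is closed and convex. Both $F(x_1)$ and $F_*=\inf F$ are finite.

**Assumption 3.3.** The maps $\nabla f$ and $\nabla\Lambda(\cdot;\xi)$ are $L$-Lipschitz. At every iterate $x$, a fresh sample satisfies $\mathbb E_\xi\nabla\Lambda(x;\xi)=\nabla f(x)$ and, almost surely, $\|\nabla\Lambda(x;\xi)-\nabla f(x)\|\le\sigma$.

**Assumption 3.4.** The function $D$ is a surrogate of $r$, and for all $x,z$:

(a) $D(z,\cdot)$ is continuous;

(b) $D(\cdot,x)$ is closed and convex;

(c) $D(z,x)\le r(z)+c(z,x)$, where $c(\cdot,x)$ is real-valued and differentiable at $x$, with zero value and zero gradient there.

**Remark 3.5.** We impose nothing beyond what the proofs in [5] use. Four of those hypotheses are missing from the printed statements.

1. The upper bound in (1.2) is stated in [5, Theorem 3.16], but the proofs of Theorems 3.14, 3.15 and 3.19 also use it. All three are false without it (Example 4.1).
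2. The proof of [5, Theorem 3.19] applies [5, Assumption 3.18] with one constant $L_D$ along the whole run. This uniformity cannot be dropped (Example 4.2).
3. The proof of [5, Theorem 3.16] uses $c(x,x)=0$. This cannot be dropped either (Example 4.3).
4. The constants in [5] involve $F(x_1)-F_*$, which must therefore be finite. For a nonzero linear $F$, the residual is a positive constant.

### 3.1 Convergence Analysis

Except in Lemma 3.10 and Remark 3.11, which concern Step 5, Assumptions 3.2–3.4 and (2.1) are in force throughout this subsection. Put $\lambda=\sqrt m\,L$ and

$$e_k=g_k-\nabla f(x_k),\qquad s_k=y_k-x_k,\qquad a_k=\|e_k\|,\qquad b_k=\lambda\|x_{k+1}-x_k\|.$$

Then $b_k=\alpha_k\lambda\|s_k\|$, so $b_k\le\lambda\|s_k\|\le2b_k$. The upper bound in (2.1) reads $1/\eta_k-L\ge2\lambda$.

The optimality condition of the proximal step is $u_k:=-g_k-s_k/\eta_k\in\partial D(\cdot,x_k)(y_k)$. Hence

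$$v_k:=\nabla f(y_k)+u_k=\nabla f(y_k)-\nabla f(x_k)-e_k-s_k/\eta_k\tag{3.1}$$

is a subgradient at $y_k$ of the convex function $f+D(\cdot,x_k)$. This function majorizes $F$, so

$$F(y_k)+\langle v_k,z-y_k\rangle\le f(z)+D(z,x_k)\qquad\text{for all }z\in\mathbb R^n.\tag{3.2}$$

**Lemma 3.6.** *For every $k\ge1$,*

$$m\,\mathbb E_ka_{k+1}^2\le(m-1)a_k^2+2b_k^2+2m\sigma^2\theta_{k+1}^2.\tag{3.3}$$

*Proof.* Write $\theta=\theta_{k+1}$ and

$$w=(1-\theta)(\mu_{k+1}-\nu_{k+1})+\theta\big(\mu_{k+1}-\nabla f(x_{k+1})\big).$$

Assumption 3.3 gives $\mathbb E_kw=(1-\theta)(\nabla f(x_{k+1})-\nabla f(x_k))$ and $\|w\|\le b_k/\sqrt m+\theta\sigma$. After a reset, $e_{k+1}=0$. Otherwise $e_{k+1}=(1-\theta)e_k+(w-\mathbb E_kw)$. The last term is centered, and its variance is at most $\mathbb E_k\|w\|^2$. Therefore

$$\mathbb E_ka_{k+1}^2\le\Big(1-\frac1m\Big)\Big(a_k^2+\frac{2b_k^2}{m}+2\theta^2\sigma^2\Big),$$

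which implies (3.3). ∎

**Lemma 3.7.** *We have*

$$\mathbb E\sum_{k=1}^\infty(a_k^2+b_k^2)\le G:=6\lambda\big(F(x_1)-F_*\big)+6m\sigma^2.\tag{3.4}$$

*Proof.* Take $z=x_k$ in (3.2). By (3.1) and $1/\eta_k-L\ge2\lambda$,

$$F(y_k)\le F(x_k)+\langle v_k,s_k\rangle\le F(x_k)+(a_k-2\lambda\|s_k\|)\|s_k\|.$$

Since $F$ is convex and $\lambda\|s_k\|\ge b_k=\alpha_k\lambda\|s_k\|$, it follows that

$$\lambda F(x_{k+1})\le\lambda F(x_k)+a_kb_k-2b_k^2.\tag{3.5}$$

In particular, every $F(x_k)$ is finite. Let $\Phi_k=2\lambda(F(x_k)-F_*)+ma_k^2\ge0$. Add twice (3.5) to (3.3), and use $2ab\le\frac23a^2+\frac32b^2$. This gives

$$\mathbb E_k\Phi_{k+1}+\tfrac13(a_k^2+b_k^2)\le\Phi_k+2m\sigma^2\theta_{k+1}^2.$$

Now take expectations and sum over $k$. The claim follows from $\mathbb E\Phi_1\le2\lambda(F(x_1)-F_*)+m\sigma^2$ and $\sum_{k\ge1}(k+2)^{-2}\le\frac12$. ∎

The first consequence contains [5, Lemma 3.13 and Theorems 3.14 and 3.15].

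**Theorem 3.8.** *For every $K\ge1$,*

$$\min_{1\le k\le K}\mathbb E\|g_k-\nabla f(x_k)\|^2\le\frac GK.$$

*Almost surely, $g_k-\nabla f(x_k)\to0$, the series $\sum_k\|x_{k+1}-x_k\|^2$ is finite, and $F(x_k)$ converges.*

*Proof.* The bound is immediate from (3.4). The series in (3.4) has finite mean, so it is finite almost surely. On that event $a_k\to0$. Moreover, by (3.5), the sequence $\lambda F(x_k)+\sum_{j\ge k}a_jb_j$ is nonincreasing and bounded below, so $F(x_k)$ converges. ∎

We turn to the convergence theorem [5, Theorem 3.16].

**Theorem 3.9.** *Almost surely, every limit point of $\{x_k\}$ minimizes $F$.*

*Proof.* Fix an outcome for which the series in (3.4) is finite. Then $e_k\to0$ and $s_k\to0$, so $v_k\to0$ by (3.1) and $\eta_k\ge\underline\eta$. If $x_{k_i}\to x^*$, then also $y_{k_i}\to x^*$. Pass to the limit in (3.2), using the lower semicontinuity of $F$ and Assumption 3.4(a) and (c):

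$$F(x^*)\le f(z)+D(z,x^*)\le F(z)+c(z,x^*)\qquad\text{for all }z.$$

The choice $z=x_1$ shows that $F(x^*)$ is finite. For $x\in\operatorname{dom}F$ and $0<t\le1$, take $z=x^*+t(x-x^*)$. Convexity and Assumption 3.4(c) give

$$0\le t\big(F(x)-F(x^*)\big)+o(t).$$

Divide by $t$ and let $t\downarrow0$ to obtain $F(x^*)\le F(x)$. ∎

For the BB rule, the lower bound in (1.2) holds automatically.

**Lemma 3.10.** *If the losses are convex and $L$-smooth, Step 5 gives $\eta_k\ge\min\{\eta_{k-1},1/(\rho L)\}$. Hence $\eta_k\ge1/(\rho L)\ge C_0$ for all $k$.*

*Proof.* A convex $L$-smooth function $h$ satisfies $\langle\nabla h(x)-\nabla h(y),x-y\rangle\ge\|\nabla h(x)-\nabla h(y)\|^2/L$ [13, Theorem 2.1.5]. Applied to the batch average, this gives $\tau_k\ge1/L$ whenever $\tau_k$ is defined. The three cases of Step 5 yield $\eta_k\ge\eta_{k-1}$, $\eta_k=\tau_k$ and $\eta_k\ge\tau_k/\rho$, respectively. Finally, $\eta_0\ge1/L$. ∎

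**Remark 3.11.** Since $1/(\rho L)>2C_0$, the unmodified Step 5 never satisfies the upper bound in (1.2). Read literally, [5, Theorem 3.16] is therefore vacuous. Our proofs make no use of this inconsistency. They apply to every rule satisfying (2.1), including the constant step $C_0$ and Step 5 truncated at the upper bound in (1.2).

The rate at $x_k$ needs the condition of [5, Assumption 3.18]. There it is imposed on every bounded set; we state it for one Borel set $\Omega\subseteq\mathbb R^n$, bounded or not.

**Assumption 3.12.** There is a constant $L_D$ with the following property. If $x,y\in\Omega$ and $u\in\partial D(\cdot,x)(y)$, then some $\zeta\in\partial r(x)$ satisfies $\|\zeta-u\|\le L_D\|x-y\|$.

We now obtain the rate theorem [5, Theorem 3.19].

**Theorem 3.13.** *Let Assumption 3.12 hold as well. Put $\kappa=2(1/\underline\eta+L_D)/\lambda$ and $G_3=(1+\kappa^2)G$. Then*

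$$\sum_{k=1}^\infty\mathbb E\big[\operatorname{dist}^2(0,\partial F(x_k))\,\mathbf 1_{\{x_k,y_k\in\Omega\}}\big]\le G_3.$$

*In particular, if all $x_k,y_k$ lie in $\Omega$ almost surely (for instance, if $\Omega=\mathbb R^n$), then*

$$\min_{1\le k\le K}\mathbb E\operatorname{dist}(0,\partial F(x_k))\le\sqrt{\frac{G_3}K}\qquad(K\ge1).$$

*Proof.* When $x_k,y_k\in\Omega$, choose $\zeta\in\partial r(x_k)$ with $\|\zeta-u_k\|\le L_D\|s_k\|$. Then

$$\nabla f(x_k)+\zeta=-e_k-s_k/\eta_k+(\zeta-u_k)$$

belongs to $\partial F(x_k)$. Its squared norm is at most $(a_k+\kappa b_k)^2\le(1+\kappa^2)(a_k^2+b_k^2)$. The first claim follows from (3.4), and the second from Jensen's inequality. ∎

**Remark 3.14.** Assumption 3.12 fails near the origin for $D(z,x)=r(z)=\|z\|_1$. However, whenever $D(z,x)=r(z)$ we have $v_k\in\partial F(y_k)$. By (3.1) and (3.4), the same rate then holds for $\operatorname{dist}(0,\partial F(y_k))$, with $L$ in place of $L_D$ and without Assumption 3.12.

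## 4 Examples

These examples justify Remark 3.5. The proofs in Section 3 do not depend on them.

### 4.1 The Upper Step-Size Bound

**Example 4.1.** Run Algorithm 1 with the unmodified Step 5. Let $n=l=1$, $r=D=0$, and

$$\Lambda(x;\xi)=\tfrac{99}2x^2+\xi\log\cosh x,\qquad \xi=\pm1\text{ with equal probability}.$$

The losses are convex. Assumptions 3.2–3.4 and 3.12 hold with $L=100$, $\sigma=1$, $\Omega=\mathbb R$ and $L_D=0$. Take $x_1=100$, $\eta_0=50/99$ and $m=2499^2$, so that $2\rho=100$. Write $t_k=99\eta_k$.

For $k>1$, either $e_k=0$ or

$$e_k=\alpha_ke_{k-1}+\xi_k(\tanh x_k-\alpha_k\tanh x_{k-1}).\tag{4.1}$$

Hence $|e_k|\le2k$. Also $x_{k+1}=(1-\alpha_kt_k)x_k-\alpha_k\eta_ke_k$. So $x_{k+1}/x_k$ is within $0.02$ of $1-\alpha_kt_k$ whenever $|x_k|\ge100k$ and $\eta_k\le1$. Finally, for $x_k\ne x_{k-1}$,

$$|1/\tau_k-99|\le\min\{1,\ 2/|x_k-x_{k-1}|\}.\tag{4.2}$$

We claim that, for every outcome and every odd $k$,

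$$|x_k|\ge50\cdot2^k,\qquad|t_k-50|\le1-2^{-k}.$$

This holds for $k=1$. If it holds for an odd $k$, then $x_{k+1}/x_k\le-20$. Since $\tau_{k+1}\le1/98\le\eta_k/2$, the third case of Step 5 gives $t_{k+1}=t_k/100$. Thus $0.4\le x_{k+2}/x_{k+1}\le0.8$, and so

$$|x_{k+2}|\ge8|x_k|,\qquad|x_{k+2}-x_{k+1}|\ge4|x_k|.$$

Next, $\tau_{k+2}\ge1/100>\eta_{k+1}$, so the first case gives $t_{k+2}=t_k(1+1/\tau_{k+2})/100$. By (4.2), $|t_{k+2}-t_k|\le2^{-k-1}$. This proves the claim for $k+2$.

Consequently $|x_k|\to\infty$, and $\operatorname{dist}(0,\partial F(x_k))=99|x_k|\ge9900$ for all $k$.

For even $k$, the points $x_k$ and $x_{k-1}$ have opposite signs, so the coefficient of $\xi_k$ in (4.1) has modulus greater than $1$. Hence $|e_k|\ge1$ with probability at least $(1-1/m)/2$, and $e_k$ does not tend to zero even in probability. Equation (4.1) also gives $\mathbb Ee_{k+1}^2\ge\frac14(1-1/m)\mathbb Ee_k^2$. Since $|e_1|=\tanh100$, we obtain $\inf_k\mathbb Ee_k^2>0$.

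### 4.2 The Conditions on the Surrogate

In the next two examples $r=0$, $\Lambda(\cdot;\xi)=f$, $L=m=1$ and $\eta_k=\eta=1/8$. Thus (1.2) holds.

**Example 4.2.** For $x=(p,q)\in\mathbb R^2$, let $f(x)=q^2/2$, $\varepsilon(p)=e^{-|p|}/20$, and

$$M(x)=\begin{pmatrix}1/2&-\varepsilon(p)\\-\varepsilon(p)&4\varepsilon(p)^2\end{pmatrix},\qquad D(z,x)=\frac1{2\eta}\big\langle(M(x)^{-1}-I)(z-x),z-x\big\rangle.$$

The matrix $M(x)$ is continuous in $x$ and satisfies $0\prec M(x)\prec I$. So Assumption 3.4 holds with $c=D$, and Assumption 3.12 holds on every bounded set. Step 6 gives $s_k=-\eta M(x_k)\nabla f(x_k)$, whence

$$p_{k+1}-p_k=\alpha_k\eta\,\varepsilon(p_k)q_k,\qquad q_{k+1}-q_k=-4\varepsilon(p_k)(p_{k+1}-p_k).$$

Start at $x_1=(0,1)$. If $2/5\le q_j\le1$ for all $j\le k$, then $0\le p_{j+1}-p_j\le1$ for these $j$, and

$$0\le1-q_{k+1}=\frac15\sum_{j=1}^ke^{-p_j}(p_{j+1}-p_j)\le\frac15\int_0^\infty e^{1-p}\,dp<\frac35.$$

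By induction, $\|\nabla F(x_k)\|=q_k\ge2/5$ for all $k$. A constant $L_D$ on each bounded set therefore does not suffice for the rate. By Theorem 3.9 this sequence has no limit point, although $F$ has minimizers. So Theorem 3.9 cannot be strengthened to convergence of the whole sequence.

**Example 4.3.** Let $f(x)=x^2/2$ on $\mathbb R$, $D(z,x)=2|z-x|$ and $c(z,x)=1+(z-x)^2$. Every part of Assumptions 3.2–3.4 holds except $c(x,x)=0$. From $x_1=1$, Step 6 gives $y_k=x_k=1$ for all $k$, and this limit is not optimal.

## 5 Conclusion

The convergence theory of PSGA follows from the subgradient inequality (3.2) and the variance recursion (3.3). Together they give the single bound (3.4), from which the almost sure statements and the $O(1/\sqrt K)$ rate follow in a few lines. The argument covers all step sizes allowed in the proofs of [5]. It cannot be extended to the untruncated BB rule, which may diverge even when $F$ is a one-dimensional quadratic.

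## References

[1] J. Barzilai and J. M. Borwein, Two-point step size gradient methods, *IMA J. Numer. Anal.* 8 (1988), 141–148.

[2] L. Condat and P. Richtárik, Convergence analysis of the ProbAbilistic Gradient Estimator algorithm for weakly convex finite-sum optimization, arXiv:2509.00737.

[3] A. Cutkosky and F. Orabona, Momentum-based variance reduction in non-convex SGD, *NeurIPS*, 2019.

[4] Y. Dai, G. Wang, F. E. Curtis and D. P. Robinson, A variance-reduced and stabilized proximal stochastic gradient method with support identification guarantees for structured optimization, *AISTATS*, 2023.

[5] C. Fang, H. Yang and S. Chen, A proximal stochastic gradient method with adaptive step size and variance reduction for convex composite optimization, arXiv:2509.11043.

[6] C. Jin, S. Xu, B. Xie, K. Zhou, F. Jia, J. Cheng and T. Zeng, Adaptive Bregman proximal stochastic gradient with a stabilized Barzilai–Borwein step size, arXiv:2608.12009.

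[7] B. Li, M. Ma and G. B. Giannakis, On the convergence of SARAH and beyond, *AISTATS*, 2020.

[8] Z. Li, A short note of PAGE: optimal convergence rates for nonconvex optimization, arXiv:2106.09663.

[9] Z. Li, H. Bao, X. Zhang and P. Richtárik, PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization, *ICML*, 2021.

[10] Z. Li and J. Li, Simple and optimal stochastic gradient methods for nonsmooth nonconvex optimization, arXiv:2208.10025.

[11] A. Lodhi, Variance reduction note 3: the convergence of PAGE, arXiv:2611.01523.

[12] J. Mairal, Optimization with first-order surrogate functions, *ICML*, 2013.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[14] Y. Nesterov, Gradient methods for minimizing composite functions, *Math. Program.* 140 (2013), 125–161.

[15] L. M. Nguyen, J. Liu, K. Scheinberg and M. Takáč, SARAH: a novel method for machine learning problems using stochastic recursive gradient, *ICML*, 2017.

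[16] D. N. Phan, S. Bartz, N. Guha and H. M. Phan, Stochastic variance-reduced majorization-minimization algorithms, *SIAM J. Math. Data Sci.* 6 (2024).

[17] M. Razaviyayn, M. Hong and Z.-Q. Luo, A unified convergence analysis of block successive minimization methods for nonsmooth optimization, *SIAM J. Optim.* 23 (2013), 1126–1153.
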